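\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\E}{\operatorname{E}}
\newcommand{\D}{\operatorname{D}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\eps}{\varepsilon}

\title{Locally efficient graphon estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We develop a local efficiency theory for nonparametric graphon estimation. At each $\alpha$-H\"older graphon, $0<\alpha\le1$, we find the exact local asymptotic minimax risk for mean-squared error up to rearrangement. The expected degree may diverge arbitrarily slowly; when $\alpha<1$ it must be $o(n^\alpha\log n)$. The risk is an explicit functional of the graphon, given by an integral when $\alpha<1$ and by a variational problem when $\alpha=1$. One estimator attains it at all graphons simultaneously, without knowledge of smoothness or sparsity. Maximum profile likelihood does not attain it.
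\end{abstract}

\section{Introduction}

A graphon describes a large exchangeable network by one bivariate function \citep{BC,Lov}. \citet{WO} studied the estimation of a H\"older graphon from a single, possibly sparse, network, and gave rates for blockmodels fitted by maximum profile likelihood. These rates have since been sharpened for least squares and restricted maximum likelihood \citep{GLZ,KTV,GK}, attained adaptively \citep{GVZ}, and complemented by lower bounds \citep{KTV,MS}. Such rates describe the worst member of a class. They leave open which graphons are hard to estimate, and how hard each one is.

In this article we answer these questions in the local asymptotic minimax sense of \citet{Haj}, keeping the model and error criterion of Wolfe and Olhede. Two features of a graphon determine the answer: the largest edge variance in each of its rows, and the extent to which many distinct rows can crowd together. We give an estimator whose risk adapts to both, and show that its leading constant cannot be improved in a neighborhood of any graphon.

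Our upper bound derives from sequential prediction by Bayesian mixtures \citep{YB,Cat}. Our lower bound draws on second moment methods for community detection \citep{BMNN,BMVVX}.

\section{Model specification}

We observe a symmetric $n\times n$ adjacency matrix $A$ with zero diagonal. Given unobserved independent $\operatorname{Uniform}(0,1)$ variates $\xi_1,\dots,\xi_n$, its entries are independent for $i<j$, with
\[
A_{ij}\mid\xi\sim\operatorname{Bernoulli}(p_{ij}),\qquad p_{ij}=\rho f(\xi_i,\xi_j).
\]
Here $\rho=\rho_n\in(0,1]$ sets the sparsity, and $\rho f\le1$ is always understood. We write
\[
d=n\rho,\qquad\lambda=\log d .
\]
For $0<\alpha\le1$ and $M>0$, let $\F^\alpha(M)$ consist of the symmetric functions $f\ge0$ on $[0,1]^2$ with $\iint f=1$ and
\begin{equation}\label{holder}
|f(x,y)-f(x',y')|\le M\,|(x,y)-(x',y')|^\alpha .
\end{equation}
Such functions are bounded by $1+2M$, and they may vanish.

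We use $|\cdot|$ for the Euclidean norm of a vector and the Lebesgue measure of a set, and $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the $L_2$ norm and inner product. Arrays such as $p$ are treated as vectors indexed by the pairs $i<j$. With $f^\sigma(x,y)=f(\sigma(x),\sigma(y))$, the mean-squared error of an estimate $g\in L_2$ is
\[
\delta^2(g,f)=\inf_\sigma\|g-f^\sigma\|^2,
\]
the infimum being over measure-preserving bijections of $[0,1]$. We will use two standard facts about the Bernoulli Kullback--Leibler divergence:
\begin{equation}\label{kl}
\D(p\,\|\,q)=\int_p^q\frac{s-p}{s(1-s)}\,ds,\qquad \D(p\,\|\,q)\le\frac{(p-q)^2}{q(1-q)} .
\end{equation}

\section{Main result}

Our main result is that the best attainable risk near a graphon $f$ is asymptotic to $(2/\alpha)V(f)\log(d)/d$, for a functional $V$ that we now define. Suppose that $\rho_n\to\rho_*$. The largest edge variance available to a node at $x$, in units of $\rho$, is
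\[
v_{f,\rho}(x)=\max_y f(x,y)\{1-\rho f(x,y)\}.
\]
For $f\in\F^1(M)$, call a measurable function $w\colon[0,1]\to(0,1]$ \emph{feasible} if
\begin{equation}\label{feas}
\frac{\{\partial_xf(x,y)\}^2}{w(x)^2}+\frac{\{\partial_yf(x,y)\}^2}{w(y)^2}\le M^2\quad\text{for almost every }(x,y).
\end{equation}
Thus $f$ remains $M$-Lipschitz when both axes are compressed by the local factor $w$. Set
\begin{equation}\label{V}
V(f)=\begin{cases}
\displaystyle\int_0^1v_{f,\rho_*}(x)\,dx,&\alpha<1,\\[2ex]
\displaystyle\sup_{w\text{ feasible}}\int_0^1\{1-w(x)\}\,v_{f,\rho_*}(x)\,dx,&\alpha=1 .
\end{cases}
\end{equation}
Finally, let $\U_t(f_0)=\{f\in\F^\alpha(M):\|f-f_0\|_\infty\le t\}$. The following theorem is proved in Appendix~\ref{appA}.

\begin{theorem}[Local efficiency of smooth graphon estimation]\label{main}
Let $\hat f$ be the estimator of Section~\ref{est}, which is a function of $A$ alone. Assume that:
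\begin{enumerate}
\item The graphon $f_0$ belongs to $\F^\alpha(M)$, $0<\alpha\le1$;
\item The scaling sequence satisfies $d\to\infty$ and $\rho_n\to\rho_*$, with $\rho_*\max f_0<1$;
\item If $\alpha<1$, then $d=o(n^\alpha\log n)$.
\end{enumerate}
Then
\begin{equation}\label{upper}
\lim_{t\downarrow0}\,\limsup_{n\to\infty}\,\frac{d}{\log d}\sup_{f\in\U_t(f_0)}\E_f\delta^2(\hat f,f)\le\frac2\alpha V(f_0),
\end{equation}
while for every $t>0$, with the infimum taken over all estimators,
\begin{equation}\label{lower}
\liminf_{n\to\infty}\,\frac{d}{\log d}\,\inf_{\tilde f}\sup_{f\in\U_t(f_0)}\E_f\delta^2(\tilde f,f)\ge\frac2\alpha V(f_0).
\end{equation}
\end{theorem}

The estimators in \eqref{lower} may depend on $f_0,\alpha,M$ and $\rho$, and so knowing these brings no first-order gain. For $\alpha=1$ the theorem covers both sparse and dense networks. As an example, take $f_0(x,y)=1+a(x+y-1)$ with $a>0$, and $\rho_*=0$. Whenever $f_0\in\F^\alpha(M)$, we have $V(f_0)=1+a/2$ if $\alpha<1$, and $V(f_0)=(1+a/2)(1-\sqrt2a/M)$ if $\alpha=1$.

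For comparison, Theorem~3.1 of \citet{WO} requires $f$ to be bounded away from zero and $d=\omega(\log^3n)$. With $k$ groups, its rate includes the term $\{\log^2(1/\rho)\log(k)/d\}^{1/2}$ and a term of order at least $n^{-\alpha/2}$. The best later bound known to us for this loss is Corollary~3.6 of \citet{KTV}. In our scaling it reads
\begin{equation}\label{ktv}
C\bigl(d^{-1}\log d+n^{-\alpha}\bigr),
\end{equation}
since their further term $(nd)^{-\alpha/(1+\alpha)}$ is at most $d^{-1}+n^{-\alpha}$. The constant $C$ is unspecified and is the same throughout the class. Their lower bound for this loss concerns step functions, and does not contain the logarithm.

Sections~\ref{est}--\ref{hidden} explain where each factor of \eqref{V} comes from. Section~\ref{rates} gives the consequences for a fixed graphon.

\section{Graphon estimation via blockmodel mixtures}\label{est}

We first construct an estimator $\hat f_\rho$ for known $\rho$, and then estimate $\rho$. Assume $d\ge3$ (otherwise set $\hat f_\rho=1$), and put
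\[
L=\max(4,\lceil\log\lambda\rceil),\qquad\bar p=\min(L\rho,1),\qquad\kappa=\rho/L,\qquad\bar k=\lceil\lambda n^{1/2}\rceil .
\]
All ties below are broken by fixed rules.

\subsection{A weighted family of blockmodels}

A blockmodel $(k,z,\theta)$ comprises a number of groups $k\le\bar k$, an assignment $z\in\{1,\dots,k\}^n$, and a symmetric $k\times k$ matrix $\theta$ whose entries are multiples of $\rho d^{-1/2}$ in $[0,\bar p]$. With $\theta_{0b}=0$, we favor slowly varying matrices through the weights
\[
\pi(k,\theta)=2^{-k}\prod_{1\le a\le b\le k}\frac13\bigl(1+d^{1/2}|\theta_{ab}-\theta_{a-1,b}|/\rho\bigr)^{-2}.
\]
These sum to at most one, because $\sum_{j\in\mathbb Z}(1+|j|)^{-2}<3$.

\subsection{Fitting by sequential prediction}

Assign each pair of nodes independently and uniformly to one of $L$ folds. Form $A'$ by flipping each $A_{ij}$, $i<j$, independently with probability $\kappa$. This turns a success probability $s$ into $s'=\kappa+(1-2\kappa)s$, and removes the need for a lower bound on $f$.

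For each $l$, call fold $l$ \emph{held out}, fold $l+1$ (modulo $L$) the \emph{pilot} fold, and the others \emph{training} folds. Then proceed as follows.
\begin{enumerate}
\item \emph{Pilot fit.} Let $(\tilde k,\tilde z,\tilde\theta)$ be the blockmodel minimizing
\[
\sum_{\text{pilot pairs}}(A_{ij}-\theta_{z_iz_j})^2+5\bar pL\log\{k^n/\pi(k,\theta)\}.
\]
\item \emph{Prior.} Draw $(k,\theta)$ with probability proportional to $\pi$. For each pilot group, independently draw a probability vector uniformly from the simplex on $\{1,\dots,k\}$. Draw the labels $z_i$ of the nodes in that group independently from this vector.
\item \emph{Prediction.} Consider each list $U=(U_1,\dots,U_n)$ of closed intervals with endpoints in $\{0,\bar p/L^2,2\bar p/L^2,\dots,\bar p\}$. Order the nodes by decreasing $v_i=\max_{s\in U_i}s'(1-s')$. Order the pairs by their later node, and then by their earlier node. Let $\bar q_{ij}$ be the posterior mean of $\theta_{z_iz_j}$ given $A'$ on the training pairs that strictly precede $\{i,j\}$, these being modeled as independent Bernoulli variables with probabilities given by $\theta'$ and $z$. Let $q^U_{ij}$ be the projection of $\bar q_{ij}$ onto the interval of the later node.
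\item \emph{Selection.} Choose $U$ to minimize $\sum(A_{ij}-q^U_{ij})^2$ over the held-out pairs, and report $q^U_{ij}$ for those pairs.
\end{enumerate}
Each pair receives one reported value. Let $\hat p_{ij}=\hat p_{ji}$ be its average over the random folds and flips, let $\hat p_{ii}=0$, and set $\hat f_\rho(x,y)=\rho^{-1}\hat p_{\lceil nx\rceil\lceil ny\rceil}$.

When $\rho$ is unknown, put $T=\max(2,\log\log n)$ and let $\hat\rho$ be the edge density among the first $\lceil n/T\rceil$ nodes. We compute $\hat f_{\hat\rho}$ from the network on the remaining nodes, and take $\hat f=\min(\hat f_{\hat\rho},T)$.

\section{Risk control at an individual graphon}

A node is hard to label when many positions have nearly the same row as its own. Define
\[
\Delta_f(x,x')=\|f(x,\cdot)-f(x',\cdot)\|,\qquad r=(\lambda^3/d)^{1/2},
\]
\[
m_f(x)=|\{x':\Delta_f(x,x')\le r\}|,\qquad N_f(x)=1+d^{1/(2\alpha)}m_f(x).
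\]
The \emph{crowding number} $N_f(x)$ measures how many cells of width $d^{-1/(2\alpha)}$ could be confused with $x$ by the pilot fit. It is a nodewise analogue of the local entropy of \citet{LeC}. The next theorem is proved in Appendix~\ref{appB}.

\begin{theorem}[Controlling risk through crowding]\label{crowd}
Let $f$ be symmetric and satisfy \eqref{holder} and $0\le f\le B$; its integral may be arbitrary. There are constants $C$ and $d_0$, depending only on $\alpha,M,B$, such that whenever $d\ge d_0$,
\begin{equation}\label{crowdbd}
\bigl\{\E\delta^2(\hat f_\rho,f)\bigr\}^{1/2}\le
\left[\frac4d\int_0^1\Bigl\{v_{f,\rho}(x)+\frac CL\Bigr\}\log N_f(x)\,dx\right]^{1/2}
+C\left(\frac{L^{4/\alpha}}d+\frac1{n^{\alpha}}\right)^{1/2}.
\end{equation}
\end{theorem}

Since $\log N_f\le\lambda/(2\alpha)+\log2$, this bound is never of larger order than \eqref{ktv}, at any density. It can be of smaller order. If $\Delta_f(x,x')\ge c|x-x'|^\alpha$ for some $c>0$, then $\log N_f=O(L)$, and the factor $\log d$ in \eqref{ktv} falls to a power of $\log\log d$.

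To see why the theorem holds, recall that the cumulative divergence of a Bayesian predictor is controlled by the prior mass near the truth \citep{YB}. Under our ordering, the pairs among the first $j$ nodes come first, and predicting them requires only those $j$ labels. Summation by parts then charges each label at the largest variance in its own row, rather than the largest in the network.

\section{From blockmodels to undetectable smooth graphons}\label{hidden}

The loss $\delta$ does not require an estimator to locate any node. For a lower bound it is therefore not enough that the labels be hard to recover, as it is for the probability matrix \citep{GLZ}. We must hide the graphon itself.

We first deform $f_0$ slightly so that its rows are constant on short intervals. If $\alpha<1$, these plateaus can fill nearly all of $[0,1]$. If $\alpha=1$, they can fill a local fraction $1-w$ for any feasible $w$. On each plateau we then place a smoothed blockmodel. It interacts only with a small set of columns, chosen where the edge variance is largest.

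\begin{theorem}[Undetectable perturbations]\label{hide}
Assume conditions 1--3 of Theorem~\ref{main}. Fix $t>0$ and $0<\eta<1/8$, and let $k=\lceil d^{(1-\eta)/(2\alpha)}\rceil$. There is a graphon $f_1$, equal to $1$ if $f_0\equiv1$, and for large $n$ a family of $2^k$ graphons $f_\Omega=f_1+h_\Omega\in\U_t(f_0)$, such that the following hold uniformly over the family.
\begin{enumerate}
\item The $h_\Omega$ have a common norm $\eps\asymp(\lambda/d)^{1/2}$, are bounded by $O(\eps)$, and have Lipschitz constant $O(k\eps)$. Moreover,
$\liminf\eps^2d/\lambda\ge(1-5\eta)(2/\alpha)\{V(f_0)-\eta\}$.
\item For $\Omega\ne\Omega'$, uniformly in the rearrangements $\sigma,\sigma'$,
\[
\langle h_\Omega^\sigma,h_{\Omega'}^{\sigma'}\rangle=o(\eps^2),\qquad\|f_\Omega^\sigma-f_{\Omega'}^{\sigma'}\|^2\ge\{2-o(1)\}\eps^2 .
\]
\item If $E_\Omega$ are sets of adjacency matrices, and each matrix lies in at most a fixed number of them, then $\min_\Omega\Pr_{f_\Omega}(A\in E_\Omega)\to0$.
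\end{enumerate}
\end{theorem}

We prove this theorem in Appendix~\ref{appC}. Random block matrices were used to separate graphons in $\delta$ by \citet{KTV} and \citet{MS}. Detection thresholds involving $\log k$, and conditioned second moments that locate them, appear for symmetric models in \citet{BMNN,BMVVX}. Our bipartite construction is what allows the threshold to be matched row by row.

\section{Rates of convergence}\label{rates}

The theorem of Wolfe and Olhede concerns one graphon, held fixed as $n$ grows. Our results have the following consequences in that setting.

\begin{theorem}[Risk at a fixed graphon]\label{fixed}
Assume conditions 2 and 3 of Theorem~\ref{main}, with $f$ in place of $f_0$.
\begin{enumerate}
\item Let $\alpha<1$. For every $f\in\F^\alpha(M)$,
\[
\limsup_{n\to\infty}\frac d{\log d}\E_f\delta^2(\hat f,f)\le\frac2\alpha\int_0^1\max_yf(x,y)\,dx .
\]
For any sequence of estimators, the reverse inequality holds on a residual subset of $(\F^\alpha(M),\|\cdot\|_\infty)$.
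\item Let $f\in\F^1(M)$, and let $Z=\{x:\partial_xf(x,y)=0\text{ for almost every }y\}$. Then
\[
\limsup_{n\to\infty}\frac d{\log d}\E_f\delta^2(\hat f,f)\le2\int_Zv_{f,\rho_*}(x)\,dx .
\]
\end{enumerate}
\end{theorem}

Thus for $\alpha<1$, an estimator can improve on our constant only on a meager set of graphons. For every Lipschitz graphon with $|Z|=0$, the risk of $\hat f$ is of strictly smaller order than \eqref{ktv}.

It is natural to ask whether the estimator $\check f$ of \citet{WO} could replace $\hat f$. It maximizes the blockmodel likelihood over a set of assignments to $k'$ groups of size at least two. It then divides the step function of block averages by the overall edge density (set $\check f=1$ for the empty graph).

\begin{theorem}[Inefficiency of profile likelihood]\label{mple}
Assume conditions 1--3 of Theorem~\ref{main} with $f_0\equiv1$. Let $k'=k'(n)\le n/2$ be any deterministic sequence, and suppose that all assignments whose group sizes differ by at most one are admissible. Then for every $t>0$,
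\[
\liminf_{n\to\infty}\frac d{\log d}\sup_{f\in\U_t(f_0)}\E_f\delta^2(\check f,f)\ge\frac32\cdot\frac2\alpha V(f_0),\qquad V(f_0)=1-\rho_* .
\]
\end{theorem}

With few groups, $\check f$ is too biased. With many, it fits noise and still misses the hidden perturbation. Both theorems of this section are proved in Appendix~\ref{appD}.

\section{Conclusion}

We have identified the exact local difficulty of estimating a H\"older graphon, and have attained it with one estimator. Two limitations remain. Like exact profile likelihood, our construction involves exponentially many blockmodels, and we make no claim of computational efficiency. Also, when $\alpha<1$ and $d$ exceeds $n^\alpha\log n$, Theorem~\ref{crowd} gives only the known order $n^{-\alpha}$, and we do not determine the local risk.

\appendix

\section{Proof of Theorem~\ref{main} and its lemma}\label{appA}

Conditions 2 and 3 imply that $n^{-\alpha}=o(\lambda/d)$. Also $\lambda/d\ge n^{-1}\log n$, since $3\le d\le n$.

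\subsection{Proof of Theorem~\ref{main}}

\begin{proof}
\emph{Upper bound for known $\rho$.} Let $f_n\ge0$ be symmetric functions converging uniformly to $f_0$, with H\"older constants at most $M+o(1)$ and arbitrary integrals. Then $v_{f_n,\rho}\to v=v_{f_0,\rho_*}$ uniformly, and the last term of \eqref{crowdbd} is $o\{(\lambda/d)^{1/2}\}$. Hence
\[
\limsup\frac d\lambda\E\delta^2(\hat f_\rho,f_n)\le\limsup\frac4\lambda\int v\log N_{f_n}.
\]
If $\alpha<1$, this is at most $(2/\alpha)V(f_0)$, because $\log N_{f_n}\le\lambda/(2\alpha)+\log2$. If $\alpha=1$, let $\mathcal C_n=\{x:m_{f_n}(x)\ge\lambda r\}$. Off this set $N_{f_n}\le1+\lambda^{5/2}$, and so
\begin{equation}\label{lip}
\limsup\frac d\lambda\E\delta^2(\hat f_\rho,f_n)\le2\limsup\int_{\mathcal C_n}v .
\end{equation}
By Lemma~\ref{pause}, the right-hand side is at most $2V(f_0)$.

\emph{Estimating $\rho$.} Now let $f_n\in\F^\alpha(M)$ converge uniformly to $f_0$, and write $n_0=\lceil n/T\rceil$. We have $\E\hat\rho=\rho$. Edges on disjoint pairs are independent, so
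\[
\E(\hat\rho/\rho-1)^2\le C\{n_0^{-1}+(n_0^2\rho)^{-1}\}\le CT^2/n .
\]
The event $|\hat\rho/\rho-1|>1/T$ thus has probability $O(T^4/n)$, and contributes $O(T^6/n)=o(\lambda/d)$ to the risk.

Given any value of $\hat\rho$ outside this event, the remaining network follows our model with scale $\hat\rho$ and graphon $(\rho/\hat\rho)f_n$. The preceding bound applies along every sequence of such values, and hence uniformly over them. For large $n$, truncation at $T$ cannot increase the distance to this graphon. Replacing the graphon by $f_n$ changes the root risk by $O(Tn^{-1/2})$, which is negligible. Therefore $\limsup(d/\lambda)\E\delta^2(\hat f,f_n)\le(2/\alpha)V(f_0)$. Since the sequence $f_n\to f_0$ was arbitrary, \eqref{upper} follows.

\emph{Lower bound.} Take the family of Theorem~\ref{hide}, and let $E_\Omega=\{\delta^2(\tilde f,f_\Omega)<(1-\eta)\eps^2\}$. Suppose that a matrix lies in $j\ge1$ of these sets. Then the corresponding graphons have rearrangements $F_1,\dots,F_j$ within squared distance $(1-\eta)\eps^2$ of $\tilde f$. For large $n$, part~2 of that theorem and the variance inequality used in Jung's theorem give
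\[
j(j-1)(2-\eta)\eps^2\le\sum_{a,b}\|F_a-F_b\|^2\le2j\sum_a\|F_a-\tilde f\|^2\le2j^2(1-\eta)\eps^2 .
\]
Hence $j\le2/\eta$. By part~3, the risk at some $f_\Omega$ is at least $\{1-\eta-o(1)\}\eps^2$. This holds for every sequence of estimators. Applying part~1 and letting $\eta\downarrow0$ proves \eqref{lower}.
\end{proof}

\subsection{Auxiliary lemma needed for Theorem~\ref{main}}

\begin{lemma}\label{pause}
In the setting of \eqref{lip}, the set $\mathcal C_n$ is covered by at most $1/(\lambda r)$ closed sets of $\Delta_{f_n}$-diameter at most $4r$, and $\limsup\int_{\mathcal C_n}v\le V(f_0)$.
\end{lemma}

\begin{proof}
Choose a maximal subset of $\mathcal C_n$ whose points are more than $2r$ apart in $\Delta_{f_n}$. The balls of radius $r$ about these points are disjoint, and each has measure at least $\lambda r$. The closed balls of radius $2r$ therefore give the required cover.

Next we erase loops from the path $x\mapsto f_n(x,\cdot)$. Divide $[0,1]$ into $K=\lceil\lambda^{1/2}\rceil$ equal closed cells. Within a cell, let $a_1$ be the first point lying in some covering set, and $b_1$ the last point lying in that same set. Discard the set, and repeat from $b_1$ with those that remain. We obtain nonoverlapping intervals $[a_j,b_j]$ that cover the part of $\mathcal C_n$ in the cell, with $\sum_j\Delta_{f_n}(a_j,b_j)\le4/\lambda$.

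Let $1-w_n$ be the indicator of the union of these intervals over all cells. Any interval $I$ meets at most two cells only in part. Integrating first in $x$, we thus find that uniformly over functions $|\chi|\le1$,
\begin{equation}\label{erase}
\left|\int_I\int_0^1\{1-w_n(x)\}\chi(y)\,\partial_xf_n(x,y)\,dy\,dx\right|\le\frac{4K}\lambda+\frac{2M+o(1)}K\to0 .
\end{equation}
Pass to a subsequence attaining the limit superior in the lemma, along which $w_n$ converges weakly in $L_2$ to some $w$ with $0\le w\le1$.

For intervals $I=[a,b]$ and $J$, take $\chi=w_n\I_J$ in \eqref{erase}. Uniform convergence of $f_n$ yields
\[
\iint_{I\times J}w_n(x)w_n(y)\,\partial_xf_n=\int_Jw_n(y)\{f_n(b,y)-f_n(a,y)\}\,dy+o(1)\to\iint_{I\times J}w(y)\,\partial_xf_0 .
\]
The symmetric statement holds for $\partial_y$. Since $|\nabla f_n|\le M+o(1)$, Lebesgue's differentiation theorem gives
\[
\bigl|\bigl(w(y)\,\partial_xf_0,\ w(x)\,\partial_yf_0\bigr)\bigr|\le Mw(x)w(y)\quad\text{almost everywhere.}
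\]
Taking $\chi=\I_J$ instead gives $|\partial_xf_0|\le Mw(x)$, and by symmetry $|\partial_yf_0|\le Mw(y)$. The first inequality yields \eqref{feas} where $w(x)w(y)>0$, and the other two handle the remaining points. Thus $\max(w,s)$ is feasible for every $s\in(0,1)$. Letting $s\downarrow0$, we conclude that
\[
\int_{\mathcal C_n}v\le\int(1-w_n)v\to\int(1-w)v\le V(f_0).\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{crowd} and lemmas}\label{appB}

Throughout this appendix, constants depend only on $\alpha,M,B$, and $d$ is sufficiently large. In particular $L\ge B$, so that $\rho f\le\bar p$. We write
\[
\mu=dn^{-\alpha},\qquad\Gamma=L^{4/\alpha}+\mu .
\]

\subsection{Proof of Theorem~\ref{crowd}}

\begin{proof}
\emph{An oracle blockmodel.} Divide $[0,1]$ into $k_*=\lceil\min(d,Ln^\alpha)^{1/(2\alpha)}\rceil\le\bar k$ equal cells. Let $z_i^*$ index the cell containing $\xi_i$. Let $\theta^*_{ab}$ be $\rho f(a/k_*,b/k_*)$ rounded down to the grid, and put $p^*_{ij}=\theta^*_{z_i^*z_j^*}$. Note that $dk_*^{-2\alpha}\le1+\mu/L$ and $k_*^2\le4nL^{1/\alpha}$. By \eqref{holder},
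\[
|p^*-p|^2\le Cd(1+\mu/L),\qquad-\log\pi(k_*,\theta^*)\le Ck_*\lambda+Ck_*^2\log(3+\mu),
\]
where $k_*\lambda$ accounts for the first row of $\theta^*$. Using $\lambda^2\le n$ and $L^{1/\alpha}\log(3+\mu)\le C\Gamma$, we obtain
\begin{equation}\label{oracle}
L|p^*-p|^2\le Cd\Gamma,\qquad-\log\pi(k_*,\theta^*)\le Cn\Gamma .
\end{equation}

\emph{Cumulative divergence.} Fix the index of the held-out fold. Condition on $\xi$, on the set of pilot pairs, and on their entries, and denote this conditional expectation by $\E'$. Let $\mathcal E$ be the set of other pairs. Each is independently a training pair with probability $(L-2)/(L-1)$, and is held out otherwise.

Take $U_i$ to be the smallest grid interval containing the range of $\rho f(\xi_i,\cdot)$. This range is itself an interval, $s(1-s)$ is $1$-Lipschitz, and $|s'-s|\le\kappa$. Hence
\begin{equation}\label{vi}
v_i\le\rho\{v_{f,\rho}(\xi_i)+2/L\}.
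\end{equation}
Relabel the nodes in the order determined by $U$, so that $v_1\ge\dots\ge v_n$. Let $\mathcal E_j$ consist of the pairs in $\mathcal E$ with both nodes in $\{1,\dots,j\}$. This is an initial segment of $\mathcal E$.

Given the folds, consider the expected sum of $\D(p'_e\,\|\,\bar q'_e)$ over training pairs $e\in\mathcal E_j$. By the chain rule, it equals the divergence between the true law of $A'$ on those pairs and its prior mixture law. By Lemma~\ref{mass}, the mixture is at least $\exp(-\sum_{i\le j}\ell_i-Cn\Gamma)$ times the law under the oracle blockmodel. By \eqref{kl} and \eqref{oracle}, the divergence between the true law and the oracle law is at most $2|p^*-p|^2/\kappa\le Cn\Gamma$. Finally, $\bar q_e$ does not depend on whether $e$ is a training pair. Averaging over folds therefore gives
\[
D_j:=\E'\sum_{e\in\mathcal E_j}\D(p'_e\,\|\,\bar q'_e)\le\frac{L-1}{L-2}\Bigl(\sum_{i\le j}\ell_i+Cn\Gamma\Bigr).
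\]

\emph{From divergence to squared error.} If $j$ is the later node of $e$, then both $p_e$ and $q_e^U$ lie in $U_j$, and $q^U_e$ lies between $p_e$ and $\bar q_e$. The integral in \eqref{kl} shows that
\[
(1-2\kappa)^2(q_e^U-p_e)^2\le2v_j\D(p'_e\,\|\,\bar q'_e).
\]
With $D_0=v_{n+1}=0$, we have $\sum_jv_j(D_j-D_{j-1})=\sum_j(v_j-v_{j+1})D_j$, in which every coefficient $v_j-v_{j+1}$ is nonnegative. Thus
\[
\E'\sum_{e\in\mathcal E}(q_e^U-p_e)^2\le2(1+C/L)\Bigl(\sum_iv_i\ell_i+Cv_1n\Gamma\Bigr).
\]
By \eqref{vi} and Lemma~\ref{mass}, the full expectation of this quantity is at most
\[
R=2d\int_0^1(v_{f,\rho}+C/L)\log N_f+Cd\Gamma .
\]

\emph{Selection.} Since $q_e^U$ does not depend on whether $e\in\mathcal E$ is held out, its expected total squared error on the held-out fold is at most $R/(L-1)$. Now condition on $\xi$, all folds and flips, and all entries outside the held-out fold. The at most $(L^2+1)^{2n}$ candidates in step~4 are then fixed. Apply Lemma~\ref{select} with equal weights and $\gamma=1$, and sum over the $L$ folds. As averaging over folds and flips cannot increase the risk,
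\[
\E|\hat p-p|^2\le\Bigl(\frac L{L-1}\Bigr)^2R+CL^2\bar pn\log L\le(1+C/L)R+Cd\Gamma .
\]

\emph{From the matrix to the graphon.} Construct the step function $f_\xi$ from $p$ just as $\hat f_\rho$ is constructed from $\hat p$. Then $\|\hat f_\rho-f_\xi\|^2=2|\hat p-p|^2/d^2$. The order statistics satisfy $\E(\xi_{(i)}-x)^2\le C/n$ for $x\in[(i-1)/n,i/n]$. Sorting the cells of $f_\xi$ and using \eqref{holder} thus gives $\E\delta^2(f_\xi,f)\le Cn^{-\alpha}$, as in \citet[Proposition~3.5]{KTV}; the diagonal cells contribute $O(1/n)$. Minkowski's inequality now yields \eqref{crowdbd}.
\end{proof}

\subsection{Auxiliary lemmas needed for Theorem~\ref{crowd}}

The first lemma is a version of the standard bound for complexity-penalized least squares \citep{Bar}.

\begin{lemma}\label{select}
Let $A_e\sim\operatorname{Bernoulli}(p_e)$ and $\chi_e\sim\operatorname{Bernoulli}(\gamma)$ all be independent. Let $p$ and finitely many fixed candidates $q^j$ have entries in $[0,\bar p]$, and let $\omega_j>0$ satisfy $\sum_j\omega_j\le1$. If $\hat\jmath$ minimizes $\sum_e\chi_e(A_e-q_e^j)^2+5\bar pL\log(1/\omega_j)$, then
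\[
\E|q^{\hat\jmath}-p|^2\le\frac L{L-1}\min_j\bigl\{|q^j-p|^2+5\bar pL\gamma^{-1}\log(1/\omega_j)\bigr\}.
\]
\end{lemma}

\begin{proof}
Put $X_e^j=\chi_e\{(A_e-q_e^j)^2-(A_e-p_e)^2\}$, $X^j=\sum_eX_e^j$ and $s=1/(5\bar pL)$. Then $|X_e^j|\le2\bar p$, $\E X_e^j=\gamma(q_e^j-p_e)^2$ and $\E(X_e^j)^2\le5\bar p\E X_e^j$. Since $e^x\le1+x+x^2$ for $|x|\le1$,
\[
\E\sum_j\omega_j\exp\bigl\{s(1-1/L)\gamma|q^j-p|^2-sX^j\bigr\}\le1 .
\]
Retain only the term $\hat\jmath$ and apply Jensen's inequality. This gives
\[
(1-1/L)\gamma\E|q^{\hat\jmath}-p|^2\le\E\{X^{\hat\jmath}+s^{-1}\log(1/\omega_{\hat\jmath})\}.
\]
By the definition of $\hat\jmath$, the right-hand side is at most $\gamma|q^j-p|^2+s^{-1}\log(1/\omega_j)$ for every $j$.
\end{proof}

\begin{lemma}\label{mass}
There are $\ell_1,\dots,\ell_n\ge0$, determined by $\xi$ and the pilot fit, such that
\[
\E\sum_i\{\ell_i-\log N_f(\xi_i)\}_+\le Cn\Gamma
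\]
and, for every set $S$ of nodes, the prior probability that $k=k_*$, $\theta=\theta^*$ and $z_i=z_i^*$ for all $i\in S$ is at least $\exp(-\sum_{i\in S}\ell_i-Cn\Gamma)$.
\end{lemma}

\begin{proof}
Let $\nu_a$ be any probability vector on $\{1,\dots,k_*\}$, one for each pilot group $a$, and put $\ell_i=-\log\nu_{\tilde z_i}(z_i^*)$. Suppose that $n_a$ nodes of $S$ lie in pilot group $a$, and that $n_{ab}$ of these have $z_i^*=b$. Given $k=k_*$, the prior probability of these labels is
\[
\prod_a\binom{n_a+k_*-1}{n_a}^{-1}\frac{\prod_bn_{ab}!}{n_a!}\ge\binom{n+\bar k^2}{n}^{-1}\exp\Bigl(-\sum_{i\in S}\ell_i\Bigr).
\]
Here we used Vandermonde's identity and the fact that multinomial probabilities are at most one. The last binomial coefficient is at most $\{e(1+\bar k^2/n)\}^n\le e^{CnL}$. With \eqref{oracle}, this proves the bound on prior probability.

It remains to choose the $\nu_a$. If $\mu>\lambda$, uniform vectors suffice, since then $\log k_*\le C\Gamma$. Assume therefore that $\mu\le\lambda$, so that $\Gamma\le2\lambda$. Define the pilot row errors by
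\[
e_i^2=\frac1n\sum_{j=1}^n\{\tilde\theta_{\tilde z_i\tilde z_j}/\rho-f(\xi_i,\xi_j)\}^2 .
\]
Lemma~\ref{select} with $\gamma=1/L$, together with \eqref{oracle}, bounds the expected squared error of the pilot over all pairs by $CL^3d\lambda$. The diagonal term adds at most $L^2/n$ to each $e_i^2$. Thus $\E\sum_ie_i^2\le CnL^3\lambda/d$.

Let $\Delta_n(i,i')^2=n^{-1}\sum_j\{f(\xi_i,\xi_j)-f(\xi_{i'},\xi_j)\}^2$. Given $\xi_i$ and $\xi_{i'}$, the $n-2$ summands with $j\ne i,i'$ are independent, lie in $[0,B^2]$, and have mean $\Delta_f(\xi_i,\xi_{i'})^2$. The multiplicative Chernoff bound shows that
\begin{equation}\label{emp}
\Delta_f(\xi_i,\xi_{i'})\le\max\{r/3,\ 2\Delta_n(i,i')\}\quad\text{for all }i,i',
\end{equation}
except with probability at most $n^2e^{-cnr^2}\le n^2e^{-c\log^3n}$. Call node $i$ \emph{good} if \eqref{emp} holds and $e_i\le r/12$. By Markov's inequality, the expected number of other nodes is at most $CnL^3/\lambda^2\le Cn/\lambda$.

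In each nonempty pilot group $a$, let $i(a)$ be the node with least $e_i$. Let $\mathcal A_a$ be the set of oracle cells containing a point within $\Delta_f$-distance $r/3$ of $\xi_{i(a)}$. Take $\nu_a$ to be the equal mixture of the uniform laws on $\mathcal A_a$ and on $\{1,\dots,k_*\}$.

Let $i$ be a good node of this group. It has the same pilot row as $i(a)$, so $\Delta_n(i,i(a))\le2e_i$. By \eqref{emp}, $\Delta_f(\xi_i,\xi_{i(a)})\le r/3$, and hence $z_i^*\in\mathcal A_a$. Each cell has $\Delta_f$-diameter at most $Mk_*^{-\alpha}\le M\{(1+\lambda)/d\}^{1/2}\le r/3$. All cells of $\mathcal A_a$ therefore lie within distance $r$ of $\xi_i$, and there are at most $k_*m_f(\xi_i)\le N_f(\xi_i)$ of them. We conclude that $\ell_i\le\log\{2N_f(\xi_i)\}$ for good nodes. All other nodes have $\ell_i\le\log(2k_*)\le C\lambda$, and the result follows.
\end{proof}

\section{Proof of Theorem~\ref{hide} and lemmas}\label{appC}

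Constants in this appendix may depend on $f_0,\alpha,M,\rho_*,t$ and $\eta$. Conditions 2 and 3 ensure that $k\to\infty$ and $k=o(n^{1/2})$.

Fix a smooth function $\phi$ supported in $(0,1)$, with $|\phi|\le1$, $\phi(1-x)=-\phi(x)$ and $\nu=\int\phi^2\ge1-\eta$. For an interval $I$, let $\phi_{I,a}$ be the copy of $\phi$ carried affinely to the $a$th of $k$ equal parts of $I$. Write $\phi_a$ when $I=[0,1]$.

\subsection{Proof of Theorem~\ref{hide}}

\begin{proof}
Take $f_1$ and $I_u,J_u,c_u$, $1\le u\le m$, from Lemma~\ref{base}. For each sign matrix $\Omega$ of Lemma~\ref{signs}, define
\[
h_\Omega(x,y)=\sum_{u=1}^m\beta_u\sum_{a,b=1}^k\Omega_{ab}\bigl\{\phi_{I_u,a}(x)\phi_{J_u,b}(y)+\phi_{J_u,b}(x)\phi_{I_u,a}(y)\bigr\},
\]
\[
\beta_u^2=\frac{2(1-2\eta)c_u(1-\rho c_u)\log k}{d\,|J_u|}.
\]

\emph{Part 1.} The summands have disjoint supports, so
\[
\eps^2=\|h_\Omega\|^2=4\nu^2(1-2\eta)\frac{\log k}d\sum_u|I_u|\,c_u(1-\rho c_u).
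\]
The claims about $\eps$ follow from Lemma~\ref{base}. Each $\beta_u$ is of order $\eps$, which gives the supremum and Lipschitz bounds. These imply that $h_\Omega$ has H\"older constant $O(k^\alpha\eps)=o(1)$. Since also $\iint h_\Omega=0$, we have $f_\Omega\in\U_t(f_0)$ and $\rho f_\Omega<1$ for large $n$.

\emph{Part 2.} The inner product $\langle h_\Omega^\sigma,h_{\Omega'}^{\sigma'}\rangle$ is a sum of $4m^2$ terms. Each is $\beta_u\beta_{u'}k^{-2}$ times a trace inner product $\langle\Omega,P\Omega'Q\rangle$ or $\langle\Omega,P\Omega'^{\top}Q\rangle$. Here $P$ and $Q$ have entries of the form $k\int\phi_{I,a}(\sigma(x))\phi_{I',a'}(\sigma'(x))\,dx$, and so their absolute row and column sums are at most one.

Such a matrix is dominated entrywise in absolute value by a doubly stochastic matrix. By Birkhoff's theorem, it is therefore a convex combination of signed permutation matrices. Bilinearity and Lemma~\ref{signs} give $\langle h_\Omega^\sigma,h_{\Omega'}^{\sigma'}\rangle=O(\eps^2k^{-1/3})$.

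Put $H=h_\Omega^\sigma-h_{\Omega'}^{\sigma'}$ and $G=f_1^\sigma-f_1^{\sigma'}$. By \eqref{rows}, $\|\Omega\|_{\mathrm{op}}^2\le k+k^{5/3}$, so the kernel $H$ has operator norm $O(\eps k^{-1/6})$. The kernel $G$ has bounded rank, whence $|\langle G,H\rangle|\le o(\eps)\|G\|$. Consequently
\[
\|G+H\|^2\ge\|H\|^2+\|G\|^2-o(\eps)\|G\|\ge\{2-o(1)\}\eps^2 .
\]

\emph{Part 3.} For each node, condition on which of the $2m$ intervals contains $\xi_i$, or on $\xi_i$ itself if none does. This determines every $f_1(\xi_i,\xi_j)$. Under $f_\Omega$, the $m$ arrays of edges between $I_u$ and $J_u$ are then independent. They are also independent of all other edges, whose law is the same as under $f_1$.

With probability tending to one, each $J_u$ contains between $n|J_u|/2$ and $(1+\eta)n|J_u|$ nodes. On that event Lemma~\ref{second} applies to each array, with $p=\rho c_u$ and $\beta=\rho\beta_u$, because $(1+\eta)(1-2\eta)\le1-\eta$. Multiply the $m$ truncated likelihood ratios, apply the Cauchy--Schwarz inequality, and average over the conditioning. Uniformly in $\Omega$ and in the set $E$, we obtain
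\[
\Pr\nolimits_{f_\Omega}(A\in E)\le o(1)+e^{C\log^3k}\Pr\nolimits_{f_1}(A\in E)^{1/2}.
\]
By hypothesis $\sum_\Omega\Pr_{f_1}(A\in E_\Omega)=O(1)$, so one summand is $O(2^{-k})$. This proves the claim.
\end{proof}

\subsection{Auxiliary lemmas needed for Theorem~\ref{hide}}

\begin{lemma}\label{base}
There is a finite-rank kernel $f_1\in\F^\alpha(M_1)$, for some $M_1<M$, with $\min f_1>0$, $\rho_*\max f_1<1$ and $\|f_1-f_0\|_\infty<t$, having the following property. There are disjoint intervals $I_1,J_1,\dots,I_m,J_m$ of positive length, on each of which $x\mapsto f_1(x,\cdot)$ is constant, such that the values $c_u$ of $f_1$ on $I_u\times J_u$ satisfy
\[
\sum_u|I_u|\,c_u(1-\rho_*c_u)\ge V(f_0)-\eta .
\]
None of these objects depends on $n$, and $f_1\equiv1$ if $f_0\equiv1$.
\end{lemma}

\begin{proof}
Let $s>0$ be small. If $\alpha<1$, put $w\equiv1$ and $S=1/s$. If $\alpha=1$, put $S=1/(1-s)$ and choose a feasible $w$ within $\eta/2$ of the supremum in \eqref{V}. Increasing $w$ preserves feasibility, so we may take it to be bounded away from zero.

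Let $\tau(x)=\int_0^xw$, and write $f_0(x,y)=F(\tau(x),\tau(y))$. Then $F$ satisfies \eqref{holder} on $[0,\tau(1)]^2$. For $\alpha=1$ this holds because $F$ is Lipschitz and \eqref{feas} gives $|\nabla F|\le M$ almost everywhere. Extend $F$ by reflection to a periodic function, and convolve it with a product Fej\'er kernel. This gives a symmetric trigonometric polynomial $G\ge0$ that satisfies \eqref{holder}, with $\|G-F\|_\infty\le s/2$.

Divide $[0,1]$ into $m$ equal cells. Let $\varphi$ be the continuous function that agrees with $\tau$ at their endpoints and, in each cell, is first constant and then rises with slope $S$. The plateau in a cell has length $\int_{\text{cell}}(1-w/S)>0$. Set
\[
f_1(x,y)=(1-2s)\,G(\varphi(x),\varphi(y))+c,
\]
with $c$ chosen so that $\iint f_1=1$. This kernel has finite rank. Since $|\varphi-\tau|\le1/m$, for large $m$ we have $s\le c\le3s$ and $\|f_1-f_0\|_\infty\le Cs$.

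If $\alpha=1$, the Lipschitz constant of $f_1$ is at most $(1-2s)M/(1-s)<M$. If $\alpha<1$, the difference $G(\varphi(x),\varphi(y))-G(x,y)$ has supremum $O(1/m)$ and Lipschitz constant $O(1)$ as $m\to\infty$. Its H\"older constant is thus $O(m^{\alpha-1})$, and that of $f_1$ is eventually below $M$.

Let $I_u$ be the initial fraction $1-s$ of plateau $u$, and cut the rest of every plateau into $m$ pieces. Let $J_u$ be the $u$th piece of a plateau that maximizes $f_1(1-\rho_*f_1)$ when paired with $I_u$. Every cell contains a plateau, so $c_u(1-\rho_*c_u)\ge v_{f_0,\rho_*}(x)-C(s+m^{-\alpha})$ throughout cell $u$. The sum in the lemma is therefore at least
\[
(1-s)\int(1-w/S)\,v_{f_0,\rho_*}-C(s+m^{-\alpha}).
\]
Taking $s$ small and then $m$ large completes the proof.
\end{proof}

\begin{lemma}\label{signs}
For large $k$ there are $2^k$ matrices $\Omega\in\{-1,1\}^{k\times k}$ satisfying
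\begin{equation}\label{rows}
\Bigl|\sum_b\Omega_{ab}\Omega_{a'b}\Bigr|\le k^{2/3},\qquad a\ne a',
\end{equation}
such that $|\langle\Omega,P\Omega'Q\rangle|$ and $|\langle\Omega,P\Omega'^{\top}Q\rangle|$ are at most $k^{5/3}$ for any two of them and all signed permutation matrices $P,Q$.
\end{lemma}

\begin{proof}
By Hoeffding's inequality, a uniform sign matrix satisfies \eqref{rows} with probability at least $1-k^2e^{-k^{1/3}/2}\ge1/2$. Draw $2^k$ matrices independently, each conditioned on \eqref{rows}. By the same inequality, the remaining requirement fails with probability at most $C4^k(2^kk!)^2e^{-k^{4/3}/2}$, which tends to zero.
\end{proof}

\begin{lemma}\label{second}
Let $\Omega$ satisfy \eqref{rows}, and let $x_1,\dots,x_{n_1},y_1,\dots,y_{n_2}$ be independent uniform variates. Let $P$ be the law of an array whose entries are conditionally independent Bernoulli variables $Y_{ij}$ with means $p+\beta\sum_{a,b}\Omega_{ab}\phi_a(x_i)\phi_b(y_j)$. Let $Q$ be its law when $\beta=0$. Suppose that $k\to\infty$, $k^2\le n$, $n_1\le n$ and $c_0n\le n_2\le n$ for a fixed $c_0>0$, and that
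\[
\frac{\beta}{\min(p,1-p)}\to0,\qquad\gamma:=\frac{\beta^2}{p(1-p)}\le\frac{2(1-\eta)\log k}{n_2}.
\]
Then there is a function $0\le\tilde\Lambda\le dP/dQ$ with $\E_Q\tilde\Lambda\to1$ and $\E_Q\tilde\Lambda^2\le e^{C\log^3k}$, uniformly in $\Omega,n_1,n_2$.
\end{lemma}

\begin{proof}
Put $G_a=\sum_b\Omega_{ab}\phi_b$. Then $|G_a|\le1$, $\int G_a=0$, and $|\int G_aG_{a'}|\le k^{-1/3}$ for $a\ne a'$. A uniform $x$ falls in a uniformly distributed cell $a$. The value $\zeta=\phi_a(x)\in[-1,1]$ is symmetrically distributed and independent of $a$. Given $y=(y_j)$, the rows of $Y$ are therefore independent, each with likelihood ratio
\[
W_y=\frac1k\sum_aW_{y,a},\qquad W_{y,a}=\E_\zeta\prod_j\Bigl\{1+\beta\zeta G_a(y_j)\frac{Y_j-p}{p(1-p)}\Bigr\}.
\]
Let $\Lambda_y$ be the product of these ratios over rows, so that $dP/dQ=\E_y\Lambda_y$. With $R_{aa'}(y,y')=n_2^{-1}\sum_jG_a(y_j)G_{a'}(y_j')$, symmetry of $\zeta$ gives
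\begin{equation}\label{cosh}
\E_QW_{y,a}W_{y',a'}=\E_{\zeta,\zeta'}\prod_j\{1+\gamma\zeta\zeta'G_a(y_j)G_{a'}(y'_j)\}\le\cosh\{2R_{aa'}(y,y')\log k\}.
\end{equation}

\emph{Truncation.} Call $y$ regular if $|R_{aa'}(y,y)|\le2k^{-1/3}$ for all $a\ne a'$. By Hoeffding's inequality, this fails with probability at most $2k^2\exp(-n_2k^{-2/3}/2)\to0$. Fix a regular $y$.

Each factor in $W_{y,a}$ has the form $1+X$, where under $Q$ the variable $X$ is centered, uniformly $o(1)$, and of variance at most $\gamma$. Jensen's inequality and Taylor's theorem give
\[
\E_QW_{y,a}^{1+\eta}\le\exp\bigl[\{1+o(1)\}\eta(1+\eta)n_2\gamma/2\bigr]\le k^{\eta-\eta^3+o(1)}.
\]
Thus $\tilde W=k^{-1}\sum_a\min(W_{y,a},k^{1-\eta^2/2})$ satisfies $\E_Q(W_y-\tilde W)\le k^{-\eta^3/2+o(1)}$. By \eqref{cosh}, it also satisfies $\E_Q\tilde W^2\le k^{-\eta^2/2}+\cosh(4k^{-1/3}\log k)$. Since $\E_QW_y=1$, these bounds imply that $\E_Q(\tilde W-1)^2$, and hence $\E_Q|W_y-1|$, is at most a fixed negative power of $k$.

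We also have $\E_QW_y^2\le k^2$ from \eqref{cosh}. Considering $x\le k^3$ and $x>k^3$ separately shows that
\[
x(\log x)_+\le(1+3\log k)\bigl(|x-1|+x^2/k^3\bigr).
\]
Hence $\E_QW_y(\log W_y)_+\le k^{-2c}$ for some $c>0$ and all large $k$. By Markov's inequality, $P(\log\Lambda_y>nk^{-c}\mid y)\le k^{-c}$. It follows that
\[
\tilde\Lambda=\E_y\bigl\{\Lambda_y\,\I(\log\Lambda_y\le nk^{-c})\bigr\}
\]
has $Q$-expectation tending to one.

\emph{Large overlaps.} Write $\E_Q\tilde\Lambda^2$ as an average over independent copies $y,y'$. Let $g=\lceil\log^3k\rceil$, and let $\mathcal B$ be the event that $|R_{aa'}(y,y')|\le1/g$ for all $a,a'$. Each $R_{aa'}$ is now centered. Using the truncation, $\E_Q\Lambda_{y'}=1$ and Hoeffding's inequality, we see that the complement of $\mathcal B$ contributes at most
\[
2k^2\exp\{nk^{-c}-n_2/(2g^2)\}\to0 .
\]

\emph{Small overlaps.} On $\mathcal B$ we drop the truncation. Since $\cosh x\le1+x^2$ for $|x|\le1$, \eqref{cosh} gives
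\[
\E_Q\Lambda_y\Lambda_{y'}\le\exp\Bigl(4n\log^2k\cdot k^{-2}\sum_{a,a'}R_{aa'}^2\Bigr).
\]
For a set $S$ of $g$ index pairs, let $R_S$ be the corresponding subvector. Then $k^{-2}\sum R_{aa'}^2$ is the average of $|R_S|^2/g$ over all such $S$, and $|R_S|^2\le1/g$ on $\mathcal B$. By convexity it suffices to bound, for each $S$,
\begin{equation}\label{small}
\E\bigl\{\exp(\vartheta|R_S|^2)\,\I(|R_S|^2\le1/g)\bigr\},\qquad\vartheta=4n\log^2(k)/g .
\end{equation}
The vector $R_S$ averages $n_2$ independent centered vectors of length at most $g^{1/2}$. Their covariance matrix has diagonal entries at most $1$ and other entries at most $k^{-1/3}$ in magnitude, so its operator norm is eventually at most $2$. Bernstein's inequality, applied over a $1/2$-net of the unit sphere with at most $5^g$ points, gives
\[
\Pr(|R_S|\ge s)\le5^g\exp\Bigl\{-\frac{n_2s^2}{8(2+g^{1/2}s/6)}\Bigr\}\le5^ge^{-n_2s^2/18},\qquad0\le s\le g^{-1/2}.
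\]
For large $k$ we have $\vartheta\le n_2/36$. Integrating this tail bound shows that \eqref{small} is at most $1+5^g$, which proves the lemma.
\end{proof}

\section{Proofs of Theorems~\ref{fixed} and~\ref{mple}}\label{appD}

\subsection{Proof of Theorem~\ref{fixed}}

\begin{proof}
If $\alpha<1$, condition 3 forces $\rho_*=0$, and the upper bound follows from \eqref{upper}. For any sequence of estimators, $R_n(f)=(d/\lambda)\E_f\delta^2(\tilde f,f)$ is continuous on the compact space $\F^\alpha(M)$, since $A$ takes finitely many values. The functional $V$ is also continuous. The sets
\[
\bigcup_{n\ge j}\{f:R_n(f)>(2/\alpha)V(f)-1/j\}
\]
are therefore open for all large $j$, and \eqref{lower} shows that they are dense. Their intersection is residual, and on it $\limsup R_n(f)\ge(2/\alpha)V(f)$.

Now let $\alpha=1$. By \eqref{lip} and the argument for estimating $\rho$ in Appendix~\ref{appA}, it suffices to show that $|\mathcal C_n\setminus Z|\to0$ when $f_n=c_nf$ with $c_n\to1$. For an interval $J$ with rational endpoints, put $g(x)=\int_Jf(x,y)\,dy$. Then $|g(x)-g(x')|\le\Delta_f(x,x')$, so the cover in Lemma~\ref{pause} places $g(\mathcal C_n)$ inside a set of measure $O(1/\lambda)$.

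A Lipschitz function has zero derivative almost everywhere on the preimage of a null set. The image under $g$ of Lebesgue measure on $\{g'\ne0\}$ is thus absolutely continuous, and hence $|\mathcal C_n\cap\{g'\ne0\}|\to0$. As $J$ varies, the countably many sets $\{g'\ne0\}$ cover the complement of $Z$ up to a null set. The claim follows.
\end{proof}

\subsection{Proof of Theorem~\ref{mple}}

\begin{proof}
Fix $\eta\in(0,1/8)$ and let $k_0=d^{(1-\eta/2)/(2\alpha)}$. By passing to subsequences, we may treat two cases separately.

\emph{Case $k'\le k_0$.} Choose a power of two $K\in[2k_0,4k_0]$ and a symmetric Hadamard matrix $\Omega$ of order $K$. Define $\phi_a$ as in Appendix~\ref{appC}, but with $K$ cells, and let
\[
f(x,y)=1+cK^{-\alpha}\sum_{a,b}\Omega_{ab}\phi_a(x)\phi_b(y).
\]
For small fixed $c>0$, this graphon eventually lies in $\U_t(f_0)$. The kernel $f-1$ has $K$ singular values equal to $c\nu K^{-\alpha-1/2}$, whereas $\check f-1$ has rank at most $K/2$. By the Eckart--Young theorem, $\delta^2(\check f,f)\ge c^2\nu^2K^{-2\alpha}/2$, which is of larger order than $\lambda/d$.

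\emph{Case $k'>k_0$.} Take the family $f_\Omega=1+h_\Omega$ of Theorem~\ref{hide}, for which $k=o(k')$ and $k=o(n^{1/2})$. We first show that under $f_\Omega$, uniformly in $\Omega$,
\begin{equation}\label{overfit}
\|\check f-1\|^2\ge\{1/2-o_P(1)\}\eps^2 .
\end{equation}
Sort the nodes by $\xi_i$ and split them into $k'$ consecutive groups whose sizes differ by at most one. By the Dvoretzky--Kiefer--Wolfowitz inequality, the largest latent diameter of a group is at most $2/k'+O_P(n^{-1/2})=o_P(1/k)$. Evaluating $\rho f_\Omega$ at one latent position from each group gives an admissible block-constant array $q$ with $\max_e|q_e-p_e|=o_P(\rho\eps)$.

Since $h_\Omega/\eps$ is bounded, Chebyshev's inequality gives $\sum_e(p_e-\rho)^2=\{1+o_P(1)\}d^2\eps^2/2$. Given $\xi$, the log-likelihood ratio of $q$ against the constant array $\rho$ therefore has mean
\[
\sum_e\{\D(p_e\,\|\,\rho)-\D(p_e\,\|\,q_e)\}=\{1+o_P(1)\}\frac{d^2\eps^2}{4\rho(1-\rho)}.
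\]
This is of order $n\lambda$, and the conditional variance is $O(n\lambda)$. The log-likelihood ratio thus equals its mean up to a factor $1+o_P(1)$.

The fitted block averages $\check p$ do at least as well as $q$. By \eqref{kl}, their log-likelihood ratio is
\[
\sum_e\D(\check p_e\,\|\,\rho)\le\frac{\sum_e(\check p_e-\rho)^2}{\rho(1-\rho)}.
\]
Hence $2d^{-2}\sum_e(\check p_e-\rho)^2\ge\{1/2-o_P(1)\}\eps^2$. This is \eqref{overfit} with $\rho$ as the normalizing constant. The overall edge density is $\rho\{1+O_P(n^{-1/2})\}=\rho\{1+o_P(\eps)\}$, and so \eqref{overfit} itself follows.

Now let $E_\Omega$ be the event that $\langle\check f-1,h_\Omega^\sigma\rangle>\eta\eps\|\check f-1\|$ for some $\sigma$. Suppose that a matrix lies in $j$ of these sets. Summing the $j$ inequalities, and using the Cauchy--Schwarz inequality with part~2 of Theorem~\ref{hide}, gives $j^2\eta^2\le j+o(1)j^2$. Thus $j\le2/\eta^2$ for large $n$. By part~3, there is an $\Omega$ for which $E_\Omega$ has probability $o(1)$ under $f_\Omega$. Off this event, \eqref{overfit} yields
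\[
\delta^2(\check f,f_\Omega)\ge(1-\eta)\bigl(\eps^2+\|\check f-1\|^2\bigr)\ge(1-\eta)\{3/2-o_P(1)\}\eps^2 .
\]
Applying part~1 and letting $\eta\downarrow0$ completes the proof.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Banks et~al.(2016)]{BMNN}
Banks, J., Moore, C., Neeman, J. and Netrapalli, P. (2016). Information-theoretic thresholds for community detection in sparse networks. In \emph{Proc. 29th Conference on Learning Theory}. arXiv:1607.01760.

\bibitem[Banks et~al.(2018)]{BMVVX}
Banks, J., Moore, C., Vershynin, R., Verzelen, N. and Xu, J. (2018). Information-theoretic bounds and phase transitions in clustering, sparse PCA, and submatrix localization. \emph{IEEE Trans. Inform. Theory} \textbf{64} 4872--4894.

\bibitem[Barron(1991)]{Bar}
Barron, A.~R. (1991). Complexity regularization with application to artificial neural networks. In \emph{Nonparametric Functional Estimation and Related Topics} 561--576. Kluwer, Dordrecht.

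\bibitem[Bickel and Chen(2009)]{BC}
Bickel, P.~J. and Chen, A. (2009). A nonparametric view of network models and Newman--Girvan and other modularities. \emph{Proc. Natl. Acad. Sci. USA} \textbf{106} 21068--21073.

\bibitem[Catoni(2004)]{Cat}
Catoni, O. (2004). \emph{Statistical Learning Theory and Stochastic Optimization}. Springer, Berlin.

\bibitem[Gao et~al.(2015)]{GLZ}
Gao, C., Lu, Y. and Zhou, H.~H. (2015). Rate-optimal graphon estimation. \emph{Ann. Statist.} \textbf{43} 2624--2652.

\bibitem[Gao et~al.(2020)]{GVZ}
Gao, C., van der Vaart, A.~W. and Zhou, H.~H. (2020). A general framework for Bayes structured linear models. \emph{Ann. Statist.} \textbf{48} 2848--2878.

\bibitem[Gaucher and Klopp(2021)]{GK}
Gaucher, S. and Klopp, O. (2021). Maximum likelihood estimation of sparse networks with missing observations. \emph{J. Statist. Plann. Inference} \textbf{215} 299--329.

\bibitem[H\'ajek(1972)]{Haj}
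H\'ajek, J. (1972). Local asymptotic minimax and admissibility in estimation. In \emph{Proc. Sixth Berkeley Symp. Math. Statist. Probab.} \textbf{1} 175--194.

\bibitem[Klopp et~al.(2017)]{KTV}
Klopp, O., Tsybakov, A.~B. and Verzelen, N. (2017). Oracle inequalities for network models and sparse graphon estimation. \emph{Ann. Statist.} \textbf{45} 316--354.

\bibitem[Le~Cam(1973)]{LeC}
Le~Cam, L. (1973). Convergence of estimates under dimensionality restrictions. \emph{Ann. Statist.} \textbf{1} 38--53.

\bibitem[Lov\'asz(2012)]{Lov}
Lov\'asz, L. (2012). \emph{Large Networks and Graph Limits}. American Mathematical Society, Providence, RI.

\bibitem[McMillan and Smith(2018)]{MS}
McMillan, A. and Smith, A. (2018). When is nontrivial estimation possible for graphons and stochastic block models? \emph{Inf. Inference} \textbf{7} 169--181.

\bibitem[Wolfe and Olhede(2013)]{WO}
Wolfe, P.~J. and Olhede, S.~C. (2013). Nonparametric graphon estimation. arXiv:1309.5936.

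\bibitem[Yang and Barron(1999)]{YB}
Yang, Y. and Barron, A. (1999). Information-theoretic determination of minimax rates of convergence. \emph{Ann. Statist.} \textbf{27} 1564--1599.

\end{thebibliography}

\end{document}
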